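\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\Gt}{\widetilde{\Gamma}}

\begin{document}
\title{Pricing Bandwagon Goods:\\ a Short Proof of the Curse of Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a good gains value with the number of its buyers, one price may sustain both a low and a high demand. Gordon, Nadal, Phan and Semeshenko derived the phase diagram of a monopolist in a mean field model of such a market. They found a {\it curse of coordination}: over a wide range of parameters the best price relies on the high demand, is also compatible with the low one, and lies just below the price at which the high demand collapses. We give a short proof, for smooth unimodal distributions of the willingness to pay with full support and finite variance. Its main step is to compare the optimal offer with the offer made at the point of collapse. This replaces the optimization over a disconnected set of stable equilibria. It also shows that an optimal price on the high demand branch is within a relative distance $3j^{-2/3}$ of the collapse price, where $j$ is the normalized social strength and prices are net of cost. The additional single inflexion hypothesis of the original analysis is used only to count and locate the local maxima of the profit, and the curse holds without it.
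\end{abstract}

\section{Introduction}
\label{sec:intro}

Many individual decisions depend on how many other people take them. Attending a seminar \cite{Schelling}, joining a riot \cite{Granovetter} and subscribing to a communication service \cite{Rohlfs} are classical examples, and in each of them the same population may settle in very different collective states. In a market this is the {\it bandwagon effect} \cite{Leibenstein}. When it is strong the demand curve folds, and a small and a large clientele are both self-sustaining at the same price. The customers are said to {\it coordinate} if they reach the large one.

Becker \cite{Becker} argued that this fold makes a successful restaurant vulnerable, and that it may explain why such a restaurant does not raise its prices. The model considered here makes the question quantitative. Heterogeneous customers buy one unit or none, and their willingness to pay grows linearly with the fraction of buyers, as in the mean field Random Field Ising Model. A jump in the monopolist's optimal strategy was exhibited for the logistic distribution in \cite{NPGV} and for the uniform one in \cite{GNPV}. The fragility of a dominant position has since been studied, with an equilibrium selection rule, by Akerlof, Holden and Rayo \cite{AHR}. Bouchaud \cite[Section 3.3]{Bouchaud} explains it informally: at strong coupling the owner loses almost no clients by raising the price up to the edge.

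The general unimodal case was treated by Gordon, Nadal, Phan and Semeshenko \cite{GNPS}, and we know of no other derivation in this generality. Their main result has three components. The optimal strategy undergoes a first order transition as soon as the social strength $j$ exceeds a value $j_A$. This may happen while the demand is still single valued, which it is up to a second value $j_B$. Beyond $j_B$ there is a large domain where the optimum requires coordination and lies close to the collapse of the high demand. Their derivation writes first and second order conditions along the demand curve and recasts them through an effective supply function. The solutions are then matched with the branches of the demand, and the end points of these branches are examined in turn, because the stable equilibria form a disconnected set. The size of the domain and the closeness to collapse are shown on plots for the logistic distribution.

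In this paper we start from the global optimum instead of the stationary points. The stability constraint never binds there, so it can be dropped. If the optimum sells $\eta^*$ at price $p^*$, and the high demand ends at quantity $\eta_U$ and price $p_U$, then
\[
\eta_U\,p_U\;\le\;\eta^*p^* .
\]
For $\eta^*<\eta_U$ this forces $p^*>p_U$, a price at which the demand is single valued. For $\eta^*>\eta_U$ it confines $p^*$ between $\eta_Up_U$ and $p_U$. The transition is the passage from the first case to the second. No supply function, inspection of end points or classification of stationary points is needed to reach these conclusions, and the two features that were read from plots become proved estimates.

The tools are standard. Writing revenue as a function of quantity is usual in monopoly theory (see \cite{BR}) and is mentioned as an option in \cite{GNPS}. Our Lemma \ref{lem:jump} combines the exchange argument of monotone comparative statics \cite{Topkis} with Maxwell's common tangent construction. Appendix A.6.3 of \cite{GNPS} already observes that a low equilibrium is beaten by a high one at the same price, and the inequality above develops that observation. We also keep the notation of \cite{GNPS} and its way of counting local maxima. No result of these works is used without proof.

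Section \ref{sec:customers} describes the demand, and Section \ref{sec:supply} gives two lemmas on the seller's problem. The theorem is stated and proved in Section \ref{sec:phase}, except for its part on sub-optimal strategies, which is proved in the Appendix. Section \ref{sec:discussion} discusses the estimates and Section \ref{sec:conclusion} concludes.

\section{The customers}
\label{sec:customers}

\subsection{The demand}
A customer of type $x$ buys if $h+x+j\eta\ge p$, where $\eta$ is the fraction of buyers and $j>0$ is the social strength. The price $p$ and the mean willingness to pay $h$ are measured from the seller's constant unit cost. The unit of $p$, $h$ and $j$ is the standard deviation of the willingness to pay. The type has a density $f$ and a distribution function $F$, and throughout we assume:
\begin{itemize}
\item[(U)] $f$ is positive and $C^1$ on $\mathbb R$, with mean $0$ and variance $1$. There is a point $x_B$ such that $f'>0$ on its left and $f'<0$ on its right.
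\end{itemize}
In a large population the equilibria solve $\eta=1-F(p-h-j\eta)$. With $\Gamma(\eta)\equiv-F^{-1}(1-\eta)$ for $0<\eta<1$, this reads
\begin{equation}
p=p^d(\eta)\equiv h+\D(\eta),\qquad \D(\eta)\equiv j\eta-\Gamma(\eta).
\end{equation}
An equilibrium is called {\it stable} if $\D'(\eta)\le0$.

\subsection{The two branches}
At $x=-\Gamma(\eta)$ we have $\Gamma'=1/f(x)$ and $\Gamma''=f'(x)/f(x)^3$. Put $\eta_B\equiv1-F(x_B)$ and $j_B\equiv1/f(x_B)$. Then $\D''>0$ on $(0,\eta_B)$ and $\D''<0$ on $(\eta_B,1)$. The slope $\D'$ tends to $-\infty$ at both ends and has maximum $j-j_B$, while $\D$ goes from $+\infty$ to $-\infty$.

If $j\le j_B$, then $\D$ is strictly decreasing and the demand is single valued.

If $j>j_B$, then $\D'$ has two zeros $\eta_L<\eta_B<\eta_U$. The stable equilibria form a {\it low branch} $(0,\eta_L]$ and a {\it high branch} $[\eta_U,1)$. We write
\[
\hat p_L\equiv\D(\eta_L)<\hat p_U\equiv\D(\eta_U),\qquad p_L\equiv h+\hat p_L,\qquad p_U\equiv h+\hat p_U .
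\]
A low equilibrium exists exactly when $p\ge p_L$, and a high one exactly when $p\le p_U$. Thus $p_U$ is the {\it collapse price}. Define $\eta_m<\eta_L$ and $\eta_M>\eta_U$ by $\D(\eta_m)=\hat p_U$ and $\D(\eta_M)=\hat p_L$. The stable equilibria that share their price with another one are those in $[\eta_m,\eta_L]\cup[\eta_U,\eta_M]$.

\subsection{Strong social influence}
The sum $\eta_L+(1-\eta_U)$ is the probability of the set $\{x: f(x)\le1/j\}$. The part of this set inside $[-t,t]$ has probability at most $2t/j$. The rest has probability at most $t^{-2}$, by Chebyshev's inequality. Taking $t=j^{1/3}$ gives, for every $j>j_B$,
\begin{equation}
\label{eq:tails}
\eta_L+(1-\eta_U)\le3j^{-2/3}.
\end{equation}
Since $\hat p_U$ is the maximum of $\D$ on $[\eta_B,1)$, we have $jc-\Gamma(c)\le\hat p_U\le j-\Gamma(\eta_B)$ for each $c$ in that interval. Likewise $-\Gamma(\eta_B)\le\hat p_L\le jc-\Gamma(c)$ for each $c\in(0,\eta_B]$. Hence
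\begin{equation}
\label{eq:limits}
\hat p_U/j\to1,\qquad \hat p_L/j\to0\qquad(j\to\infty).
\end{equation}

\section{The Supply: Comparing Offers}
\label{sec:supply}

\subsection{The optimization problem}
The monopolist looks for the stable equilibrium of largest profit
\[
\pi(\eta)\equiv\eta\,p^d(\eta)=h\eta+\eta\D(\eta).
\]
We call such an equilibrium $\eta^*$ {\it optimal}, and denote its price by $p^*$. We regard $\pi$ as a function on all of $(0,1)$. With $\Gt\equiv(\eta\Gamma)'$ and $\Dt\equiv(\eta\D)'$,
\begin{equation}
\label{eq:der}
\pi'=p^d+\eta\D'=h+\Dt,\qquad \pi''=2\D'+\eta\D''=2j-\Gt' .
\end{equation}
In particular $\pi''$ does not depend on $h$.

\begin{lemma}
\label{lem:free}
The function $\pi$ attains a positive maximum on $(0,1)$, and $\D'<0$ at every maximizer. The optimal quantities are therefore exactly the maximizers of $\pi$ on $(0,1)$.
\end{lemma}

\begin{proof}
For small $\eta$ we have $\pi>0$, and $\pi\to-\infty$ as $\eta\to1$. Chebyshev's inequality gives $\eta\le\Gamma(\eta)^{-2}$ whenever $\Gamma(\eta)<0$, so that
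\begin{equation}
\label{eq:small}
\pi(\eta)\le(|h|+j)\,\eta+\sqrt\eta\qquad(0<\eta<1).
\end{equation}
Thus $\pi$ extends continuously by $\pi(0)=0$ and has a positive interior maximum. There $\pi'=0$, that is $\eta\D'=-p^d<0$.
\end{proof}

\subsection{Dependence on the mean willingness to pay}

\begin{lemma}
\label{lem:jump}
Fix $j$. If $\eta_1$ is optimal at $h_1$ and $\eta_2$ is optimal at $h_2>h_1$, then $\eta_1\le\eta_2$. For every $c\in(0,1)$ there is a value of $h$ with optimal quantities $a$ and $b$ such that $a\le c\le b$.
\end{lemma}

\begin{proof}
At $h_1$ the quantity $\eta_1$ earns at least as much as $\eta_2$, and at $h_2$ the reverse holds. The sum of these two inequalities is $(h_2-h_1)(\eta_2-\eta_1)\ge0$.

Let $V_-(h)$ and $V_+(h)$ be the maxima of $\pi$ on $[0,c]$ and on $[c,1)$. Both are $1$-Lipschitz in $h$. As $h\to-\infty$, we have $V_+(h)\le V_+(0)+ch\to-\infty$, while $V_-\ge0$. As $h\to+\infty$, we have $V_-(h)\le V_-(0)+ch$, while $V_+(h)\ge\pi(\frac{1+c}2)$, which grows in $h$ with a slope larger than $c$. So $V_-=V_+$ for some $h$.
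\end{proof}

We call {\it transition} a value of $h$ with two optimal quantities $a<b$. By the lemma, all optimal quantities are at most $a$ below this value and at least $b$ above it. Since $a\,p^d(a)=b\,p^d(b)>0$, the larger quantity is sold at the lower price. The transition is thus of first order: sales jump up and the price jumps down. The lemma also shows that {\it if a quantity $c$ is optimal for no $h$, there is a transition with $a<c<b$.}

\section{The Seller's Phase Diagram}
\label{sec:phase}

The results of \cite{GNPS} are not displayed as a theorem. The statement below collects them from the abstract, Section 4 and the conclusion of that paper, and gives a quantitative meaning to the closeness to collapse and to the size of the domain. Besides (U), Section 3.2.2 of \cite{GNPS} assumes:
\begin{itemize}
\item[(S)] $\Gt$ increases from $-\infty$ to $+\infty$ and has a single inflexion point $\eta_A$: its derivative strictly decreases on $(0,\eta_A]$ and strictly increases on $[\eta_A,1)$.
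\end{itemize}
We use (S) only in parts (b) and (e). Appendix \ref{app:S} shows that (b) is false without it. Let $j_A\equiv\frac12\inf\Gt'$, which under (U) alone need not be positive or finite. For $j>j_B$ let
\[
h_0\equiv-\hat p_U,\qquad h_m\equiv-\Dt(\eta_m),\qquad h_M\equiv-\Dt(\eta_M).
\]
A local maximum of $\pi$ is {\it viable} if it is stable and its price is positive.

\begin{theorem}
Assume (U). Then $j_A<j_B$, and the following hold.
\begin{enumerate}
\item[(a)] {\rm Transition.} If $j<j_A$, the profit has a single local maximum, whose position increases continuously with $h$. If $j>j_A$ there is a transition. This includes the range $j_A<j\le j_B$, where the demand is single valued.

\item[(b)] {\rm Dilemma.} Assume (S) and $j>j_A$. Then $\eta_A<\eta_B$, and $\Gt'=2j$ has two roots $\eta_-<\eta_A<\eta_+$. Put $h_\pm\equiv-\Dt(\eta_\pm)$. The profit has a local maximum $\eta^s_-<\eta_-$ exactly when $h<h_-$, a local maximum $\eta^s_+>\eta_+$ exactly when $h>h_+$, and no others. There is a unique transition $h_{ch}$, where the optimum passes from $\eta^s_-$ to $\eta^s_+$, and $h_+<h_{ch}<h_-$. The width $h_--h_+$ increases with $j$ and is at most $2j$.

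\item[(c)] {\rm Curse of coordination.} If $j>j_B$, there is a transition $h_{ch}>h_0$ with the following properties. For $h<h_{ch}$, every optimal price exceeds $p_U$, so the demand at that price is single valued and low. For $h>h_{ch}$, the optimum is unique, lies on the high branch, and satisfies
\begin{equation}
\label{eq:gap}
0<\frac{p_U-p^*}{p_U}<1-\eta_U\le3j^{-2/3}.
\end{equation}
In the latter case a low equilibrium also exists at the price $p^*$ if and only if $h\le h_M$. Moreover $h_M>-\hat p_L$.

\item[(d)] {\rm Extent of the curse.} As $j\to\infty$, the thresholds in (c) satisfy $h_{ch}/j\to-1$ and $h_M/j\to+\infty$.

\item[(e)] {\rm Other strategies.} Assume (S). For $j_A<j\le j_B$ every local maximum is viable, and $h_+=-\D(\eta_B)$ at $j=j_B$. For $j>j_B$:
\begin{itemize}
\item $h_+<h_0$, and $\eta^s_+$ is viable exactly when $h>h_0$. It then lies on the high branch.
\item $\eta^s_-$ is viable and on the low branch whenever it exists. It shares its price with a high equilibrium exactly when $\eta_m<\eta_-$ and $h_m\le h<h_-$, and in that case $h_{ch}<h_m$.
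\item The end point $\eta_L$ is a local maximum along the low branch exactly when $h>-\hat p_L$. It is never optimal.
\end{itemize}
\end{enumerate}
\end{theorem}

\subsection{Few customers or many}

\subsubsection{The first order transition}
Take $j=j_B$ and $h=-\D(\eta_B)$. Then $\pi(\eta_B)=\pi'(\eta_B)=0$. Since $\pi$ takes positive values, it is not concave. So $\Gt'<2j_B$ somewhere, which proves $j_A<j_B$.

If $j<j_A$, then $\pi''=\Dt'<0$. The only local maximum is the solution of $-\Dt(\eta)=h$, and it increases continuously with $h$. If $j>j_A$, then $\pi''(c)>0$ for some $c$. This $c$ is optimal for no $h$, so there is a transition. This proves (a).

\subsubsection{The two competing strategies}
Assume (S) and $j>j_A$. On $[\eta_B,1)$ we have $\Gt'=2\Gamma'+\eta\Gamma''\ge2j_B>2j_A$, hence $\eta_A<\eta_B$. Near each end of $(0,1)$ the function $\Gt'$ is monotone, nonnegative and not integrable, so it tends to $+\infty$. This gives the two roots $\eta_\pm$.

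As $\eta$ grows, $\pi'$ decreases from $+\infty$ to $h-h_-$ at $\eta_-$, increases to $h-h_+$ at $\eta_+$, and decreases to $-\infty$. The local maxima are therefore as stated. At a transition both must exist, so $h_+<h<h_-$, and they lie on opposite sides of $\eta_A$. By the monotonicity in Lemma \ref{lem:jump}, this happens for only one $h$. Finally
\[
h_--h_+=\int_0^1\max\{2j-\Gt'(\eta),0\}\,d\eta
\]
increases with $j$ and is at most $2j$. This proves (b).

\subsection{Pricing with two possible demands}
Let $j>j_B$, and assume (U) only. By Lemma \ref{lem:free}, $\eta_U$ is never optimal. Hence there is a transition $h_{ch}$ such that every optimum is smaller than $\eta_U$ for $h<h_{ch}$ and larger for $h>h_{ch}$, both cases occurring at $h_{ch}$. In either case the optimum earns at least as much as $\eta_U$:
\begin{equation}
\label{eq:key}
\eta_U\,p_U\le\eta^*p^*,\qquad p^*>0 .
\end{equation}

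\subsubsection{Below the transition}
If $\eta^*<\eta_U$, then (\ref{eq:key}) gives $p^*>p_U$. At such a price the equilibrium is unique and low, with $\eta^*<\eta_m$.

\subsubsection{Above the transition -- The curse of coordination}
If $\eta^*>\eta_U$, then $0<p^*<p_U$, because $\D$ decreases on the high branch. At $h=h_{ch}$, the inequality $p_U>0$ says that $h_{ch}>h_0$. Since $\eta^*<1$, (\ref{eq:key}) gives
\begin{equation}
\label{eq:squeeze}
\eta_U\,p_U<p^*<p_U .
\end{equation}
Together with (\ref{eq:tails}) this is (\ref{eq:gap}).

On the high branch $\D'\le0$ and $\D''<0$, so $\pi''<0$ by (\ref{eq:der}). The optimum is therefore unique for $h>h_{ch}$. A low equilibrium exists at its price exactly when $p^*\ge p_L$, and
\[
p^*\ge p_L\iff\eta^*\le\eta_M\iff\pi'(\eta_M)\le0\iff h\le h_M .
\]
Lastly $h_M=-\hat p_L-\eta_M\D'(\eta_M)>-\hat p_L$. This proves (c).

\subsubsection{Size of the domain at risk}
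Fix $\lambda>-1$, put $h=\lambda j$ and let $j\to\infty$. By (\ref{eq:tails}) and (\ref{eq:limits}),
\[
\eta_U\,p_U=(\lambda+1)j+o(j),\qquad p_L=\lambda j+o(j).
\]
By (\ref{eq:tails}) and (\ref{eq:small}), the profit on the low branch is at most $(|\lambda|+1)j\eta_L+1=o(j)$. For large $j$ this is less than $\eta_Up_U$, so no optimum is low and $h>h_{ch}$. Then (\ref{eq:squeeze}) gives $p^*>\eta_Up_U>p_L$, so $h\le h_M$.

Thus $h_{ch}<\lambda j\le h_M$ for every $\lambda>-1$ and all large enough $j$. As $h_{ch}>-\hat p_U=-j+o(j)$, this proves (d).

\section{Discussion: the seller's margin of safety}
\label{sec:discussion}

\subsection{How close to collapse}
By (\ref{eq:squeeze}), if the seller posts an optimal high demand price and $h$ then falls by $(1-\eta_U)p_U$, the high equilibrium no longer exists. The closeness in (\ref{eq:gap}) is relative to the price net of cost. It cannot be relative to the length of the interval $[p_L,p_U]$, because the best price on the high branch equals $p_L$ when $h=h_M$.

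The bound $3j^{-2/3}$ covers every distribution satisfying (U), and is useful only for large $j$. For a given distribution one should use $1-\eta_U$ itself. In the logistic case $\Gamma(\eta)=\beta^{-1}\ln\frac{\eta}{1-\eta}$, with $\beta\approx1.814$ and $j_B=4/\beta$, and
\[
1-\eta_U=\tfrac12\Bigl(1-\sqrt{1-j_B/j}\Bigr)\sim\frac1{\beta j}\qquad(j\to\infty).
\]
At $j=5$ and $h=0$, (\ref{eq:squeeze}) gives $2.88<p^*<3.31$, while $p_L\approx1.70$. Numerically $p^*\approx3.22$.

A second estimate is better when $p_U$ is small. Suppose that $\Gamma''\ge\kappa>0$ on the high branch and that $t\equiv\eta^*-\eta_U>0$. Taylor's formula at $\eta^*$, where $\D'=-p^*/\eta^*$, gives
\[
p_U-p^*\le\frac{p^*}{\eta^*}\,t-\frac{\kappa t^2}{2}\le\frac{p_U^2}{2\kappa\,\eta_U^2}.
\]
For the logistic distribution one may take $\kappa=\Gamma''(\eta_U)$. At $j=2.5$ and $h=-1.23$, the example in Figure 5(b) of \cite{GNPS}, the relative gap is then below $1.6\%$.

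\subsection{When the risk is present}
Part (d) has a simple reading before normalization. Fix the shape $f$, the mean willingness to pay $H$, the social strength $J>0$ and the cost $C$, with $H+J>C$. Then $h/j=(H-C)/J>-1$, so the curse holds whenever the dispersion of the customers is small enough. A coordination failure then leaves the seller less than the fraction $\eta_L/\eta_U$ of the expected profit. Under (S), parts (b) and (d) also show that for large $j$ the domain at risk is much wider than the domain with two local maxima.

On the other hand the interval $h_{ch}<h\le h_M$ is empty just above $j_B$. Indeed, as $j\downarrow j_B$ we have $\eta_L\to\eta_B$. Since $\D(\eta_M)=\D(\eta_L)$ and the limiting $\D$ is strictly decreasing, $\eta_M\to\eta_B$ as well. So $h_M$ stays bounded, and at $h=h_M$ the best profit on the high branch, $-\eta_M^2\D'(\eta_M)$, tends to zero. A fixed small quantity earns more, hence $h_M<h_{ch}$.

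\section{Conclusion}
\label{sec:conclusion}
For smooth unimodal distributions with full support and finite variance, the seller's optimum is governed by two comparisons. Comparing optimal offers at different values of $h$ shows that the quantity sold jumps over every value that is never optimal. Comparing the optimal offer with the point of collapse shows, for $j>j_B$, that the optimal price either exceeds $p_U$ or lies in the interval $(\eta_Up_U,p_U)$. The curse of coordination follows with no further hypothesis, and (S) adds the description of the local maxima. We have not revisited the local expansions of \cite{GNPS} near the singular points, the crossings of the secondary lines in their diagram, or their discussion of pricing over time.

\begin{thebibliography}{99}

\bibitem{AHR}
R.~Akerlof, R.~Holden, and L.~Rayo.
\newblock Network externalities and market dominance.
\newblock {\em Management Science}, doi:10.1287/mnsc.2022.02894. Working paper version, 2018.

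\bibitem{Becker}
G.~S. Becker.
\newblock A note on restaurant pricing and other examples of social influences on price.
\newblock {\em Journal of Political Economy}, 99:1109--1116, 1991.

\bibitem{Bouchaud}
J.-P. Bouchaud.
\newblock Non-equilibrium economics: a physicist's point of view.
\newblock arXiv:2607.09620, 2026.

\bibitem{BR}
J.~Bulow and J.~Roberts.
\newblock The simple economics of optimal auctions.
\newblock {\em Journal of Political Economy}, 97:1060--1090, 1989.

\bibitem{GNPS}
M.~B. Gordon, J.-P. Nadal, D.~Phan, and V.~Semeshenko.
\newblock Entanglement between demand and supply in markets with bandwagon goods.
\newblock {\em Journal of Statistical Physics}, 2013, doi:10.1007/s10955-012-0660-1. arXiv:1209.1321.

\bibitem{GNPV}
M.~B. Gordon, J.-P. Nadal, D.~Phan, and J.~Vannimenus.
\newblock Seller's dilemma due to social interactions between customers.
\newblock {\em Physica A}, 356:628--640, 2005.

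\bibitem{Granovetter}
M.~Granovetter.
\newblock Threshold models of collective behavior.
\newblock {\em American Journal of Sociology}, 83(6), 1978.

\bibitem{Leibenstein}
H.~Leibenstein.
\newblock Bandwagon, snob, and Veblen effects in the theory of consumers' demand.
\newblock {\em Quarterly Journal of Economics}, 64:183--207, 1950.

\bibitem{NPGV}
J.-P. Nadal, D.~Phan, M.~B. Gordon, and J.~Vannimenus.
\newblock Monopoly market with externality: an analysis with statistical physics and agent based computational economics.
\newblock arXiv:cond-mat/0311096, 2003.

\bibitem{Rohlfs}
J.~Rohlfs.
\newblock A theory of interdependent demand for a communications service.
\newblock {\em Bell Journal of Economics and Management Science}, 5:16--37, 1974.

\bibitem{Schelling}
T.~C. Schelling.
\newblock {\em Micromotives and Macrobehavior}.
\newblock Norton, 1978.

\bibitem{Topkis}
D.~M. Topkis.
\newblock Minimizing a submodular function on a lattice.
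\newblock {\em Operations Research}, 26:305--321, 1978.

\end{thebibliography}

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendices}

\subsection{Sub-optimal strategies: proof of part (e)}
\label{app:e}
Assume (S). At a stationary point of $\pi$ we have $p^d=-\eta\D'$, so a local maximum is viable exactly when $\D'<0$ there. For $j<j_B$ this holds everywhere. For $j=j_B$ it fails only at $\eta_B$. There $\pi''=0$ and $\eta_B>\eta_A$, so $\eta_B=\eta_+$, which is never a local maximum. This also gives $h_+=-\Dt(\eta_B)=-\D(\eta_B)$.

Now let $j>j_B$. Since $\D'$ vanishes at $\eta_L$ and $\eta_U$, (\ref{eq:der}) gives
\begin{equation}
\label{eq:ends}
\pi'(\eta_L)=p_L,\quad\pi''(\eta_L)>0,\qquad\pi'(\eta_U)=p_U,\quad\pi''(\eta_U)<0 .
\end{equation}
Hence $\eta_-<\eta_L<\eta_+<\eta_U$.

On $[\eta_+,1)$ the function $\pi'=h+\Dt$ is strictly decreasing. Therefore $h_+<-\Dt(\eta_U)=h_0$. Since $\eta^s_+>\eta_L$, this maximum is viable exactly when $\eta^s_+>\eta_U$. That is equivalent to $\pi'(\eta_U)>0$, or $h>h_0$.

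Since $\eta^s_-<\eta_-<\eta_L$, the other maximum is viable and low. It shares its price with a high equilibrium exactly when $\eta^s_-\ge\eta_m$. As $\pi'$ is strictly decreasing on $(0,\eta_-]$, this means that $\eta_m<\eta_-$ and $\pi'(\eta_m)=h-h_m\ge0$. At $h=h_{ch}$ the quantity $\eta^s_-$ is optimal, so $\eta^s_-<\eta_m$ by (\ref{eq:key}). Thus $h_{ch}<h_m$ whenever $\eta_m<\eta_-$.

Finally, (\ref{eq:ends}) shows that $\eta_L$ is a local maximum of $\pi$ on $(0,\eta_L]$ exactly when $p_L>0$. It is never optimal, by Lemma \ref{lem:free}. This completes the proof of the theorem. \qed

\subsection{The role of the single inflexion point}
\label{app:S}
Appendix A.2.2 of \cite{GNPS} relates (S) to the condition $(1/(1-F))''>0$. This condition is equivalent to $\Gt'>0$, since both expressions have the sign of $2f^2+(1-F)f'$. It does not limit the number of local maxima, as the following example shows.

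For the logistic distribution, $\Gt'=1/(\beta\eta(1-\eta)^2)$ and $\eta_A=1/3$. At $j=j_A$ and $h=-\Dt(1/3)$, the first three derivatives of $\pi$ vanish at $1/3$. Let $\phi$ be smooth and compactly supported, with three strict local maxima, and put
\[
\Gamma_\delta(\eta)\equiv\Gamma(\eta)-\frac{\delta^3}{\eta}\,\phi\Bigl(\frac{\eta-1/3}{\delta}\Bigr).
\]
The perturbation is $O(\delta)$ in $C^2$ and is supported near $1/3$, where $\Gamma'>0$, $\Gamma''<0$ and $\Gt'>0$. For small $\delta>0$ these signs persist. So $\Gamma_\delta$ comes from a smooth positive unimodal density with logistic tails, which satisfies the condition above. The new profit at $1/3+\delta t$ equals
\[
\pi(1/3)+\delta^3\bigl(\phi(t)+O(\delta)\bigr),
\]
uniformly for bounded $t$. It therefore has at least three local maxima when $\delta$ is small. Restoring mean $0$ and variance $1$ only shifts $h$ and rescales $h$, $j$ and the profit.

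\end{document}
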